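# Stable square-root error bounds and Lipschitz behavior of semi-infinite convex systems under smooth consistent perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the solution set of a semi-infinite convex system moves when the data depend smoothly on a parameter and the system stays consistent on an open set of parameters. On a bounded convex set, a uniform error bound of order $1/q$ gives Hölder continuity of order $1/(q-1)$ if $q>2$, and the modulus of continuity $h\log^2(1/h)$ if $q=2$. Both estimates are sharp. The logarithm disappears for semialgebraic classes of systems with $C^{1,1}$ coefficients. We also prove a converse in $\mathbb R^n$: for $q\ge2$, a local error bound of order $1/q$ is stable under affine perturbations if and only if the solution set has a local Hölder property of order $1/(q-1)$ along every smooth consistent curve of such perturbations. In particular, Lipschitz stability along these curves is equivalent to stability of the square-root error bound. Explicit criteria follow for $C^2$ convex systems and for linear matrix inequalities.

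**Mathematics Subject Classification:** 49J53, 90C22, 90C31, 90C34

**Key words:** error bounds, Hoffman constants, Aubin property, Glaeser's inequality

## 1 Introduction

This paper concerns the dependence on the data of the solution set of the system

$$f_t(x)\le0\quad\text{for all } t\in T. \tag{1}$$

Here $T$ is a compact Hausdorff space, each $f_t:\mathbb R^n\to\mathbb R$ is convex, and $(t,x)\mapsto f_t(x)$ is continuous. Put $f:=\max_{t\in T}f_t$ and $S:=\{x: f(x)\le0\}$. The system is *consistent* if $S\neq\emptyset$, and a *Slater point* is a point where $f<0$. An *error bound of order* $1/q$ is an estimate

$$d(x,S)^q\le\kappa\,[f(x)]_+ ,\qquad [\alpha]_+:=\max\{\alpha,0\}. \tag{2}$$

For $q=1$, the number $\kappa$ is a Hoffman constant [11]. We write $B(x,r)$ for an open ball and $d_H$ for the Hausdorff distance.

The boundedness of Hoffman constants under perturbations was studied for finite linear systems by Luo & Tseng [17]. For (1), Ngai, Kruger & Théra [18] characterized it, at a point $\bar x$ with $f(\bar x)=0$ and for a suitable class of perturbations, by the condition $0\notin\operatorname{Bdry}\partial f(\bar x)$. When this condition fails, small linear perturbations already make the constants arbitrarily large. Extensions are given by Kruger, López & Théra [14], who propose the study of Hölder-type estimates, and by Wei, Théra & Yao [23].

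A main purpose of these results is to control the solution set. If (2) holds uniformly and the data change by $h$, then an old solution has residual $O(h)$, so the solution set moves by $O(h^{1/q})$. Lipschitz stability is accordingly derived from Slater-type conditions [4, 20] or, as in Gfrerer & Mordukhovich [8], from weaker conditions that still ensure a uniform linear error bound. Hölder error bounds are used to derive Hölder stability; see [15, 16, 22].

We show that this passage from error bounds to stability loses information whenever the data are smooth in the parameter and the system is consistent on an open set of parameters. We also determine the correct relation. The main results are as follows.

- For a convex family on a bounded convex set, a uniform error bound of order $1/q$ gives the modulus of continuity $h$ if $q<2$, $h\log^2(1/h)$ if $q=2$, and $h^{1/(q-1)}$ if $q>2$ (Theorem 1).
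- The factor $\log^2$ occurs even along a line segment of semi-infinite linear systems in one unknown (Theorem 3). It does not occur in a semialgebraic class of systems with $C^{1,1}$ coefficients (Theorem 4).
- If all affine perturbations of (1) are admitted and $q\ge2$, stability of the local error bound of order $1/q$ is *equivalent* to the Hölder property of order $1/(q-1)$ along all smooth consistent perturbations (Theorem 8). For $q=2$ this characterizes the Aubin property, with no logarithmic loss.
- Near a system with no Slater point and a stable square-root error bound, consistency along the curve can be dropped: the solution set has finite length over the consistent parameters of any $C^{1,1}$ curve of small affine perturbations on a compact interval (Theorem 7).

None of these results requires differentiability or strong convexity in $x$. They include the case $0\in\operatorname{Bdry}\partial f(\bar x)$, in which Hoffman constants are unstable.

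The closest precedents known to us are of two kinds. In optimization over a fixed set, quadratic growth gives Lipschitz estimates for minimizers under smooth changes of the objective [3, Prop. 4.32]. That argument needs the difference of the two objectives to have a small Lipschitz constant, which fails for the maximum function of a perturbed system. In real analysis, the square root of a nonnegative $C^2$ function on an open set is locally Lipschitz by Glaeser's inequality [10]. Freidlin [7] and Phillips & Sarason [19] proved the matrix version, and Ghisi & Gobbino [9] obtained weak-$L^p$ estimates for derivatives of roots without a sign condition. The scalar results correspond to the single constraint $x^2\le b(s)$, and the proof of Theorem 7 uses their idea.

Section 2 treats a prescribed family of systems. Section 3 contains the characterization and the length estimate. Section 4 applies the results to $C^2$ systems, linear matrix inequalities and matrices with prescribed marginals.

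## 2 Uniform error bounds along smooth families

In this section $C$ is a nonempty bounded convex subset of a normed space, $P=B(\bar s,2r)$ is a ball in another normed space, and $T$ is any nonempty set. The functions $f_t:C\times P\to\mathbb R$ are convex in $x$ and differentiable in $s$, and

$$\|\nabla_sf_t(x,s)-\nabla_sf_t(y,s')\|\le M(\|x-y\|+\|s-s'\|) \tag{3}$$

for all $t,x,y,s,s'$. Set $f:=\sup_tf_t$ and $S(s):=\{x\in C:f(x,s)\le0\}$. The family has a *uniform error bound of order* $1/q$ if, for some $\kappa>0$,

$$S(s)\ne\emptyset\quad\text{and}\quad d(x,S(s))^q\le\kappa[f(x,s)]_+\qquad\text{for all }x\in C,\ s\in P. \tag{4}$$

The first theorem rests on a dyadic iteration like the one used for Zygmund's class of functions [24].

**Theorem 1** *Let $q>1$, and suppose that (3) and (4) hold. There is $L$, depending only on $q,\kappa,M,r$ and $\operatorname{diam}C$, such that for distinct $s,s'\in B(\bar s,r/2)$ and $h=\|s-s'\|$,*

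$$d_H(S(s),S(s'))\le\begin{cases}Lh,&q<2,\\ Lh\log^2(2r/h),&q=2,\\ Lh^{1/(q-1)},&q>2.\end{cases}$$

**Proof.** Fix $s\in B(\bar s,r/2)$, $x\in S(s)$ and a unit vector $e$. For $0<h\le r$ put

$$D(h):=d(x,S(s+he)),\qquad R(h):=1+D(h)/h.$$

Then $R\le R_0:=1+2\operatorname{diam}C/r$ on $(r/2,r]$.

Let $h\le r/2$, $s_1:=s+he$ and $y\in S(s+2he)$. By (3) and the feasibility of $x$ and $y$,

$$f_t(x,s_1)\le h\nabla_sf_t(x,s_1)e+\tfrac12Mh^2,\qquad f_t(y,s_1)\le-h\nabla_sf_t(y,s_1)e+\tfrac12Mh^2.$$

Average these inequalities. Convexity and (3) give

$$f\Big(\frac{x+y}2,s_1\Big)\le\tfrac12Mh(\|x-y\|+h).$$

Applying (4) at the midpoint and taking the infimum over $y$, we obtain

$$D(h)\le\tfrac12D(2h)+\big(\tfrac12\kappa Mh(D(2h)+h)\big)^{1/q}.$$

With $A:=(\kappa M)^{1/q}$, this implies $R(h)\le R(2h)+Ah^{2/q-1}R(2h)^{1/q}$. The function $\tau\mapsto\tau^{1-1/q}$ is increasing and concave, so

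$$R(h)^{1-1/q}\le R(2h)^{1-1/q}+Ah^{2/q-1}. \tag{5}$$

Given $h\in(0,r]$, choose $k\ge0$ with $2^kh\in(r/2,r]$. Iteration of (5) yields

$$R(h)^{1-1/q}\le R_0^{1-1/q}+A\sum_{j=0}^{k-1}(2^jh)^{2/q-1}.$$

The sum is bounded if $q<2$, equals $k\le\log_2(r/h)$ if $q=2$, and is $O(h^{2/q-1})$ if $q>2$. Since $D(h)\le hR(h)$, the stated bounds hold for $d(x,S(s'))$. It remains to take the supremum over $x$ and to exchange $s$ and $s'$. □

**Remark 2** For $q>2$ the exponent is sharp. Take $f(x,s)=|x|^q-sx$, $C=[-1,1]$ and $P=(-1,1)$. For $s\ge0$ one has $S(s)=[0,s^{1/(q-1)}]$, and $S(-s)=-S(s)$. Moreover, (4) holds with $\kappa=1$. The example $x^2\le s$, $s\ge0$, shows that consistency on an *open* set of parameters is essential.

The estimate for $q=2$ is sharp as well.

**Theorem 3** *There are a compact set $T\subset\mathbb R^4$ and an interval $P=(-\delta,\delta)$ such that the family*

$$(t_1+t_2s)x+t_3+t_4s\le0\quad\text{for all }t\in T$$

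*satisfies (3) and (4) with $q=2$ on $C=[-1,1]$, and $S(s)=\{\gamma(s)\}$, where*

$$\gamma(s):=\int_0^s\log^2|\tau|\,d\tau\sim s\log^2|s|\qquad(s\to0).$$

**Proof.** Let $\delta:=\exp(-7)$ and $\ell(\tau):=\log(1/|\tau|)$. Then $|\gamma|\le65\delta<1$ on $P$. For $s_0\in P$ and $0<h\le\delta$ put

$$\lambda:=\ell(\max\{|s_0|,h\})\ge7,\qquad d:=h\lambda.$$

For fixed $s_0$, the number $d$ takes every value in $(0,7\delta]$ as $h$ varies.

*Claim. There is an absolute constant $K$ such that, for $s\in P$ and $\sigma:=s-s_0$,*

$$d\,|\gamma(s)-\gamma(s_0)-\lambda^2\sigma|\le\tfrac12d^2+K(\gamma(s)-\gamma(s_0))\sigma. \tag{6}$$

Assume $\sigma\ne0$. Let $m:=(\gamma(s)-\gamma(s_0))/\sigma$, which is the mean of $\ell^2$ on the segment joining $s_0$ and $s$. Put $N:=\max\{|s_0|,|\sigma|\}$, so that $\ell(N)\ge6$.

The mean of $(\ell(\tau)-\ell(N))^2=\log^2(|\tau|/N)$ on this segment is at most $9$. Indeed, if $|\sigma|\le N/2$, then $|\tau|/N\in[1/2,3/2]$. Otherwise the segment lies in $[-2N,2N]$ and has length greater than $N/2$, so the mean is at most $4\int_0^2\log^2v\,dv<9$. Hence $|\sqrt m-\ell(N)|\le3$, and in particular $\sqrt m\ge3$.

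Set $v:=|\sigma|/h$ and $b:=3+|\log v|$. Since $|\ell(N)-\lambda|\le|\log v|$, we have $|\sqrt m-\lambda|\le b$. Therefore

$$|m-\lambda^2|\le b(2\lambda+b)\le\lambda b^2,\qquad \lambda\le\sqrt m+b\le b\sqrt m.$$

Because $b$ grows only logarithmically as $v\to0$ or $v\to\infty$, there is $K>0$ with $b^2\le1/(2v)+Kv/b^2$ for all $v>0$. Thus

$$|m-\lambda^2|\le\frac\lambda{2v}+\frac{Kvm}\lambda .$$

Multiplication by $d|\sigma|=\lambda h^2v$ proves the claim.

Now consider all the functions

$$(x,s)\mapsto\pm d\big(x-\gamma(s_0)-\lambda^2(s-s_0)\big)-\tfrac12d^2-K(x-\gamma(s_0))(s-s_0).$$

They have the required form. Their coefficients are bounded because $d\lambda^2\le h\ell(h)^3$. Let $T$ be the closure of the set of their coefficient vectors. Then (3) holds, and $\gamma(s)\in S(s)$ by (6).

Finally, let $x\in C$ and $D:=|x-\gamma(s_0)|\in(0,2]$. Choosing $d=\min\{D,7\delta\}$ and the appropriate sign, we find

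$$f(x,s_0)\ge dD-\tfrac12d^2\ge\delta D^2.$$

This proves both uniqueness of the solution and (4). □

The logarithm cannot occur within a semialgebraic class of systems. The dependence of the coefficients on $s$ need not be semialgebraic.

**Theorem 4** *Suppose that (3) and (4) hold with $q=2$, that $C\subset\mathbb R^n$ is compact and semialgebraic, and that*

$$f(x,s)=\varphi(x,\theta(s)).$$

*Assume that $\varphi:C\times\mathbb R^N\to\mathbb R$ is semialgebraic and Lipschitz in its second argument, uniformly in the first, and that $\theta:P\to\mathbb R^N$ has a Lipschitz derivative. Then $S$ is Lipschitz on $B(\bar s,r/2)$ with respect to $d_H$.*

**Proof.** We use two standard facts [2, 6]. A set defined by a first-order formula with semialgebraic data is semialgebraic. A positive semialgebraic function on $(0,r]$ is asymptotic at $0$ to $ch^\alpha$ for some $c>0$ and $\alpha\in\mathbb Q$.

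Enlarge $M$ so that it also bounds the two Lipschitz constants in the statement. Put $\Sigma(\vartheta):=\{x\in C:\varphi(x,\vartheta)\le0\}$. Let $\Theta$ be the semialgebraic set of those $\vartheta$ for which $\Sigma(\vartheta)\neq\emptyset$ and $d(x,\Sigma(\vartheta))^2\le\kappa[\varphi(x,\vartheta)]_+$ on $C$. Then $\theta(P)\subset\Theta$, and

$$d_H(\Sigma(\vartheta),\Sigma(\vartheta'))\le(\kappa M\|\vartheta-\vartheta'\|)^{1/2}\qquad(\vartheta,\vartheta'\in\Theta). \tag{7}$$

For $z=(x,\vartheta,v)\in C\times\mathbb R^N\times\mathbb R^N$ and $0<h\le r$ define, with $\inf\emptyset=+\infty$,

$$R^*(z,h):=1+\frac1h\inf\{d(x,\Sigma(\vartheta')):\ \vartheta'\in\Theta,\ \|\vartheta'-\vartheta-hv\|\le Mh^2\}.$$

Take $s,x,e,R$ as in the proof of Theorem 1, and let $z=(x,\theta(s),\theta'(s)e)$. The point $\vartheta'=\theta(s+he)$ is admissible in the infimum, and every other admissible point lies within $2Mh^2$ of it. By (7),

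$$R^*(z,h)\le R(h)\le R^*(z,h)+K,\qquad K:=M\sqrt{2\kappa}. \tag{8}$$

Together with (5), this shows that, for $A':=A+\sqrt K$,

$$\begin{aligned}R^*(z,h)&\le R_0&&\text{for all }h\in(r/2,r],\\ \sqrt{R^*(z,h)}&\le\sqrt{R^*(z,2h)}+A'&&\text{for all }h\in(0,r/2].\end{aligned} \tag{9}$$

Let $Z$ be the set of *all* triples satisfying (9), whether or not they come from the family. It is semialgebraic. By iteration of (9), the function $V(h):=\sup_{z\in Z}R^*(z,h)$ satisfies

$$1\le V(h)\le\big(\sqrt{R_0}+A'\log_2(r/h)\big)^2.$$

Since $V$ is semialgebraic, it must be bounded. By (8), $R$ is then bounded uniformly in $s,x,e$, which is the assertion. □

Theorem 4 covers linear matrix inequalities and finite systems of convex polynomial inequalities. It also covers convex systems that are polynomial in $(t,x)$ over a compact semialgebraic index set. In each case the coefficients are assumed to be $C^{1,1}$ in $s$, and (4) is assumed with $q=2$.

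## 3 Stability of local error bounds and of the solution set

We return to system (1), with the Euclidean norm on $\mathbb R^n$. Fix a solution $\bar x$, and translate so that $\bar x=0$.

Let $\mathcal A:=C(T,\mathbb R^n)\times C(T,\mathbb R)$. For $p=(a,b)\in\mathcal A$ put $\|p\|:=\max_t\|a(t)\|+\max_t|b(t)|$ and

$$f^p_t(x):=f_t(x)+\langle a(t),x\rangle+b(t),\qquad f^p:=\max_tf_t^p,\qquad S_p:=\{x:f^p(x)\le0\}.$$

We call the error bound of order $1/q$ *stable at* $\bar x$ if there are $\kappa,\varepsilon>0$ such that

$$d(x,S_p)^q\le\kappa[f^p(x)]_+\quad\text{whenever }\|p\|<\varepsilon,\ x\in B(\bar x,\varepsilon),\ S_p\cap B(\bar x,\varepsilon)\ne\emptyset. \tag{10}$$

A family of sets $S(s)$ has the *Hölder property of order* $\alpha$ at $(0,\bar x)$ if there are $L,\delta>0$ such that

$$d(x,S(s'))\le L\|s-s'\|^\alpha\quad\text{for all }s,s'\in B(0,\delta),\ x\in S(s)\cap B(\bar x,\delta).$$

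For $\alpha=1$ this is the *Aubin property*.

Two facts from convex analysis will be used. First, the functions $f_t^p$ with $\|p\|\le1$ have a common Lipschitz constant $\Lambda\ge1$ on the unit ball [21, Thm. 10.6].

Second, let $x\notin S_p\ne\emptyset$, let $y$ be the projection of $x$ onto $S_p$, and put $u:=(x-y)/\|x-y\|$. Then there are $\nu\ge0$, at most $n+1$ distinct indices $t_i$, and weights $\lambda_i\ge0$ with sum $1$, such that

$$\nu u=\sum_i\lambda_i\xi_i,\qquad \xi_i\in\partial f^p_{t_i}(y),\qquad f^p_{t_i}(y)=0. \tag{11}$$

Indeed, $f^p(y)=0$, and either $0\in\partial f^p(y)$ or $\partial f^p(y)$ generates the normal cone to $S_p$ at $y$ [21, Cor. 23.7.1]. Moreover, $\partial f^p(y)$ is the convex hull of the subdifferentials of the active constraints [12].

**Lemma 5** *Suppose that (1) has no Slater point and that (10) holds for some $q\ge1$. Then $S=\{0\}$. Moreover, whenever $S=\{0\}$ and $\delta>0$, one has $S_p\subset B(0,\delta)$ for all sufficiently small $p$.*

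**Proof.** We have $f\ge0$. If $S\neq\{0\}$, choose $w\in S$ with $0<\|w\|<\varepsilon$, and add $\tau\langle w,\cdot\rangle$, $\tau>0$, to every constraint. The new solution set contains $0$ and lies in $\{x:\langle w,x\rangle\le0\}$. Hence (10) gives $\|w\|^q\le\kappa\tau\|w\|^2$ for all small $\tau$, which is impossible.

For the second assertion let $\delta\le1$ and $m:=\min_{\|x\|=\delta}f(x)>0$. By convexity, $f(x)\ge m\|x\|/\delta$ when $\|x\|\ge\delta$. Thus $f^p(x)>0$ for these $x$ if $\|p\|<m$. □

The next lemma is the step that removes the logarithm. It shows that stability of the square-root bound forces quadratic growth of combinations of the constraints, once their squares are added as in an augmented Lagrangian.

**Lemma 6** *Suppose that (10) holds with $q=2$. There are $c>0$ and $\eta\in(0,1/(4\Lambda)]$ with the following property. Let $\|p\|\le\eta$ and $y\in S_p\cap B(0,\eta)$. Let $\xi=\sum_i\lambda_i\xi_i$ be a finite convex combination, where the $t_i$ are distinct, $f^p_{t_i}(y)=0$ and $\xi_i\in\partial f^p_{t_i}(y)$. If $\|\xi\|\le\eta$, then*

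$$\sum_i\lambda_i\big(f^p_{t_i}(w)+f^p_{t_i}(w)^2\big)\ge\langle\xi,w-y\rangle+c\|w-y\|^2\qquad\text{for all }w\in B(0,\eta). \tag{12}$$

**Proof.** Assume $\rho:=\|w-y\|>0$, and put

$$u:=(w-y)/\rho,\qquad g_i:=f^p_{t_i}(w),\qquad D_i:=g_i-\langle\xi_i,w-y\rangle\ge0.$$

We must bound $\sum_i\lambda_i(D_i+g_i^2)$ from below. Let $J:=\{i:|g_i|\le\eta\rho\}$. If $\sum_{i\notin J}\lambda_i\ge\eta$, the sum is at least $\eta^3\rho^2$.

Otherwise $J$ has weight at least $1/2$. Let $\mu_i$, $i\in J$, be the weights $\lambda_i$ normalized to have sum $1$, and set

$$\zeta:=\sum_{i\in J}\mu_i\xi_i,\qquad \bar D:=\sum_{i\in J}\mu_iD_i,\qquad\beta:=\frac{\rho^2}{2\kappa}.$$

Then $\|\zeta\|\le2(\eta+\Lambda\eta)\le4\Lambda\eta$. We show that $\bar D\ge\beta$.

For $i\in J$ define

$$a_i:=-\zeta+\Big(\langle\zeta,u\rangle+\frac{\beta-g_i}\rho\Big)u .$$

These vectors have norm at most $K\eta$, where $K:=4\Lambda+1+1/\kappa$. By Tietze's theorem there is $a\in C(T,\mathbb R^n)$ with the same bound and with $a(t_i)=a_i$ for $i\in J$. Put

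$$b(t):=\min\{0,\ \beta-f_t^p(w)-\langle a(t),w-y\rangle\}.$$

This function is continuous. Since $f_t^p(w)\le\Lambda\rho$, it satisfies $|b(t)|\le2\eta(\Lambda+K\eta)$.

Define $\tilde p\in\mathcal A$ by

$$f_t^{\tilde p}(x)=f^p_t(x)+\langle a(t),x-y\rangle+b(t).$$

Then $\|\tilde p\|=O(\eta)$, with a constant depending only on $\Lambda$ and $\kappa$. We fix $\eta<\varepsilon$ so small that $\|\tilde p\|<\varepsilon$.

By construction, $y\in S_{\tilde p}$ and $f^{\tilde p}(w)\le\beta$. For $i\in J$ we have $\langle a_i,w-y\rangle=\beta-g_i$, so $b(t_i)=0$ and the index $t_i$ remains active at $y$. Furthermore,

$$\sum_{i\in J}\mu_i(\xi_i+a_i)=\frac{\beta-\bar D}\rho\,u.$$

If $\bar D<\beta$, the subgradient inequalities give $S_{\tilde p}\subset\{x:\langle u,x-y\rangle\le0\}$. Then (10) yields $\rho^2\le\kappa\beta=\rho^2/2$, a contradiction.

Hence $\sum_i\lambda_iD_i\ge\bar D/2\ge\rho^2/(4\kappa)$. Thus (12) holds with $c:=\min\{\eta^3,1/(4\kappa)\}$. □

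We can now estimate the motion of the solution set along a curve that may enter and leave the set of consistent systems infinitely often. For a nonempty compact set $E\subset\mathbb R$ define

$$w_E(s):=\sup_G\left(\frac{\min\{|G|,1\}}{d(s,\operatorname{Bdry}G)}\right)^{1/2},$$

where $G$ runs over the components of $\mathbb R\setminus E$ and $|\cdot|$ denotes Lebesgue measure. If $E$ lies in a compact interval $I$, summation over the components gives

$$|\{w_E>\lambda\}|\le4(|I|+1)\lambda^{-2}\qquad(\lambda>0).$$

In particular, $\int_Iw_E$ is bounded by a constant depending only on $|I|$.

**Theorem 7** *Suppose that (1) has no Slater point and that the error bound of order $1/2$ is stable at $\bar x$. There is $\eta_0>0$ with the following property. Let $I$ be a compact interval and $p:I\to\mathcal A$ a $C^{1,1}$ curve with $\|p(s)\|\le\eta_0$. Then $E:=\{s\in I:S_{p(s)}\ne\emptyset\}$ is compact, and*

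$$d_H(S_{p(s_0)},S_{p(s_1)})\le L\int_{s_0}^{s_1}(1+w_E(s))\,ds\qquad\text{for all }s_0<s_1\text{ in }E. \tag{13}$$

*The constant $L$ depends only on system (1) and on bounds for $\|p'\|$ and for the Lipschitz constant of $p'$. In particular, $s\mapsto S_{p(s)}$ has finite total variation on $E$.*

**Proof.** Take $c,\eta$ from Lemma 6. By Lemma 5, choose $\eta_0\le\eta$ so that $S_p\subset B(0,\eta)$ whenever $\|p\|\le\eta_0$. This inclusion and continuity show that $E$ is closed.

Let $h:=s_1-s_0$ and $x\in S_{p(s_0)}$. Let $y$ be the projection of $x$ onto $S_{p(s_1)}$, and suppose that $d:=\|x-y\|>0$. It suffices to bound $d$ by the right-hand side of (13), since the other half of the Hausdorff distance is obtained by reversing $s$.

Choose $\nu,u,t_i,\lambda_i$ as in (11) for $p(s_1)$. We have

$$\nu d\le f^{p(s_1)}(x)\le h\max\|p'\|.$$

This settles the case $\nu>\eta$, so assume $\nu\le\eta$.

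On $B(0,\eta)\times I$ put $g_i(w,s):=f_{t_i}^{p(s)}(w)$ and $\Phi:=\sum_i\lambda_i(g_i+g_i^2)$. Since $g_i(y,s_1)=0$, we have $|g_i|\le2\Lambda\eta+2\eta_0\le1$. Consequently, $\Phi(w,s)\le0$ whenever $w\in S_{p(s)}$.

The derivative $\partial_s\Phi=\sum_i\lambda_i(1+2g_i)\partial_sg_i$ is bounded by $M$ and is $M$-Lipschitz in each variable, for a constant $M>0$ depending only on the quantities in the statement. With $\pi:=\partial_s\Phi(y,s_1)$ and $\sigma:=s-s_1$, it follows that

$$\Phi(w,s)\ge\Phi(w,s_1)+\pi\sigma-M|\sigma|(\|w-y\|+|\sigma|).$$

Put $K:=M+M^2/(2c)$. By (12) and Young's inequality,

$$\nu\langle u,w-y\rangle+\frac c2\|w-y\|^2+\pi\sigma\le K\sigma^2\qquad\text{for all }w\in S_{p(s_1+\sigma)}. \tag{14}$$

We use (14) in two ways. Taking $w=x$ and $\sigma=-h$ gives

$$\nu d+\frac c2d^2\le\pi h+Kh^2. \tag{15}$$

Minimizing its left-hand side over $w\in\mathbb R^n$ gives

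$$\pi\sigma\le\frac{\nu^2}{2c}+K\sigma^2\qquad\text{whenever }s_1+\sigma\in E. \tag{16}$$

Let $L_0:=2\sqrt{K/c}$. If $d\le L_0h$, we are done. Otherwise (15) implies

$$\nu d+\frac c4d^2\le\pi h. \tag{17}$$

Thus $\pi>0$ and $\nu\le\pi/L_0$, so that $\sigma_1:=\nu^2/(c\pi)\le\pi/(4K)$.

The inequality in (16) fails for every $\sigma\in(\sigma_1,\pi/(2K))$. Hence $\mathbb R\setminus E$ has a component $G$, possibly unbounded, with left endpoint $\alpha\in[s_1,s_1+\sigma_1]$ and $|G|\ge\pi/(4K)$. Since also $\pi\le M\le K$, we have $\pi\le4K\min\{|G|,1\}$. Now (17) gives

$$d\sqrt{\alpha-s_0}\le\frac{\nu d}{\sqrt{c\pi}}+d\sqrt h\le3h\sqrt{\pi/c}\le3L_0h\sqrt{\min\{|G|,1\}}.$$

Every $s\in[s_0,s_1]$ satisfies $d(s,\operatorname{Bdry}G)\le\alpha-s_0$. Therefore $d\le3L_0\int_{s_0}^{s_1}w_E$, which proves (13). □

A *consistent perturbation* of (1) is a mapping $p:P\to\mathcal A$, defined on an open neighborhood of $0$ in a normed space, such that $p(0)=0$ and $S_{p(s)}\ne\emptyset$ for all $s\in P$.

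**Theorem 8** *Let $q\ge2$ and let $\bar x$ be a solution of (1). The following statements are equivalent:*

*(i). The error bound of order $1/q$ is stable at $\bar x$.*

*(ii). For every consistent perturbation of class $C^{1,1}$, the family $S_{p(s)}$ has the Hölder property of order $1/(q-1)$ at $(0,\bar x)$.*

*(iii). The same holds for every consistent perturbation $p:\mathbb R\to\mathcal A$ of class $C^\infty$.*

*In particular, the Aubin property holds along all smooth consistent perturbations if and only if the square-root error bound is stable.*

**Proof.** $(i)\Rightarrow(ii)$. Suppose first that $f(\hat x)=-2m<0$ for some $\hat x$. For small $p$ we have $f^p(\hat x)\le-m$. Moving from $x$ toward $\hat x$ gives Robinson's estimate [20]

$$d(x,S_p)\le m^{-1}\|x-\hat x\|\,[f^p(x)]_+. \tag{18}$$

This implies the Aubin property, and hence (ii).

Now suppose that there is no Slater point. If $q>2$, let $C$ be the closed ball of radius $\varepsilon/2$ about $0$. By Lemma 5, $S_{p(s)}\subset C$ for small $s$. Thus (3) and (4) hold on a small parameter ball, and Theorem 1 applies.

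If $q=2$, choose $r>0$ so that on $B(0,2r)$ we have $\|p\|\le\eta_0$ and $p'$ is bounded and Lipschitz. Given distinct $s,s'\in B(0,r)$, extend the segment $[s,s']$ by the length $r$ at both ends, and apply Theorem 7 to it. Here $E=I$, so $w_E\le r^{-1/2}$ between $s$ and $s'$. Hence

$$d_H(S_{p(s)},S_{p(s')})\le L(1+r^{-1/2})\|s-s'\|.$$

$(ii)\Rightarrow(iii)$ is immediate.

$(iii)\Rightarrow(i)$. Suppose that (i) fails. We construct linear perturbations, as in [18], and join them into one smooth curve in the manner of the curve lemmas of [13].

For $k\ge2$ put $\varepsilon_k:=2^{-k^2}$ and $v_k:=\sqrt{\varepsilon_k}$. There are $p_k$ and $x_k$ such that $\|p_k\|$, $\|x_k\|$ and $d(0,S_{p_k})$ are less than $\varepsilon_k$, and

$$0<f^{p_k}(x_k)<\varepsilon_k\rho_k^q,\qquad\rho_k:=d(x_k,S_{p_k})<2\varepsilon_k.$$

Let $y_k$ be the projection of $x_k$ onto $S_{p_k}$, so that $\|y_k\|<3\varepsilon_k$. Let $e_k\in\mathcal A$ be the perturbation that adds $-\rho_k^{-1}\langle x_k-y_k,\cdot-y_k\rangle$ to every constraint, and put

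$$\tau_k:=f^{p_k}(x_k)/\rho_k<\varepsilon_k\rho_k^{q-1}.$$

Then

$$y_k\in S_{p_k+\tau e_k}\quad\text{for all }\tau\in\mathbb R,\qquad x_k\in S_{p_k+\tau_ke_k}. \tag{19}$$

Take a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. The intervals on which $\sigma:=2^{k+2}(s-2^{-k})$ belongs to $[-1,1]$ are pairwise disjoint. On the $k$th interval set

$$p(s):=\chi(\sigma)(p_k+v_k\sigma e_k)-\chi(\sigma)(1-\chi(\sigma))\|y_k\|\,\mathbf 1,$$

where $\mathbf 1:=(0,1)\in\mathcal A$. Elsewhere set $p(s):=0$.

On the $k$th interval the $j$th derivative of $p$ is $O(2^{kj}v_k)$, which is $o(2^{-k})$ for each fixed $j\ge0$. Thus $p$ is $C^\infty$ on $\mathbb R$.

The curve is consistent. To see this, write $p_k+v_k\sigma e_k=(a,b)$, and note that $\|a(t)\|\le1$. With $\chi=\chi(\sigma)$, convexity, $f_t(0)\le0$ and (19) give

$$f_t^{p(s)}(\chi y_k)\le\chi f_t^{(a,b)}(y_k)-\chi(1-\chi)\big(\langle a(t),y_k\rangle+\|y_k\|\big)\le0.$$

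Finally, $p(2^{-k})=p_k$. Since $\tau_k/v_k\le1/2$, we also have

$$p(2^{-k}+h_k)=p_k+\tau_ke_k,\qquad h_k:=2^{-k-2}\tau_k/v_k\le v_k\rho_k^{q-1}.$$

Thus $x_k\in S_{p(2^{-k}+h_k)}$ and $x_k\to0$, while

$$d(x_k,S_{p(2^{-k})})\,h_k^{-1/(q-1)}\ge v_k^{-1/(q-1)}\to\infty.$$

This contradicts (iii). □

**Remark 9** The order $1/2$ is the exact threshold for finite length in Theorem 7. Let $q>2$, $T=\{0\}\cup\{1/\log k:k\ge3\}$ and $f_t(x)=|x|^q$ on $\mathbb R$. Uniform convexity of $|x|^q$ and (11) give (10). Add $-\eta(s-t)^2$ to $f_t$, where $s\in[0,1]$ and $\eta>0$ is arbitrarily small. The solution set is the interval with center $0$ and radius $\eta^{1/q}d(s,T)^{2/q}$. Its total variation is infinite because $\sum_k(k\log^2k)^{-2/q}=\infty$.

## 4 Application to smooth systems and linear matrix inequalities

For twice differentiable constraints, the conditions of Theorem 8 can be checked at the point $\bar x$.

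**Theorem 10** *Suppose that the convex functions $f_t$ are $C^2$, with gradients and Hessians continuous in $(t,x)$, and let $\bar x\in S$. For $u\ne0$ put*

$$T(u):=\{t\in T:\ f_t(\bar x)=0,\ \langle\nabla f_t(\bar x),u\rangle=0,\ \nabla^2f_t(\bar x)u=0\}.$$

*The statements of Theorem 8 hold with $q=2$ if and only if*

$$0\notin\operatorname{co}\{\nabla f_t(\bar x):t\in T(u)\}\qquad\text{for every }u\ne0. \tag{20}$$

**Proof.** Again let $\bar x=0$. If (20) fails, there is a convex combination $\sum_i\lambda_i\nabla f_{t_i}(0)=0$ with distinct $t_i\in T(u)$. Then $f_{t_i}(\rho u)=o(\rho^2)$, so (12) fails for $p=0$, $y=0$, $w=\rho u$ and small $\rho$. By Lemma 6, the square-root bound is not stable.

Conversely, suppose that it is not stable. There are $p_k\to0$ and $x_k\to0$ whose projections $y_k$ onto $S_{p_k}$ tend to $0$, with

$$0<f^{p_k}(x_k)=o(\rho_k^2),\qquad\rho_k:=\|x_k-y_k\|.$$

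Apply (11), obtaining $\nu_k,u_k,t_i^k,\lambda_i^k$. The triples $(f_t(0),\nabla f_t(0),\nabla^2f_t(0))$ form a compact set. After passing to a subsequence, the number of indices is constant, $\nu_k,u_k,\lambda_i^k$ converge to $\nu,u,\lambda_i$, and the triple of $t_i^k$ converges to that of some $t_i\in T$. Then

$$f_{t_i}(0)=0,\qquad\sum_i\lambda_i\nabla f_{t_i}(0)=\nu u.$$

By convexity, $\langle\nabla f^{p_k}_{t_i^k}(y_k),u_k\rangle\le f^{p_k}(x_k)/\rho_k\to0$. Hence $\langle\nabla f_{t_i}(0),u\rangle\le0$ for all $i$. It follows that $\nu=0$, and that these inner products vanish when $\lambda_i>0$.

Taylor's formula gives

$$o(\rho_k^2)\ge\sum_i\lambda_i^kf_{t_i^k}^{p_k}(x_k)=\nu_k\rho_k+\frac{\rho_k^2}2\Big(\sum_i\lambda_i\langle\nabla^2f_{t_i}(0)u,u\rangle+o(1)\Big).$$

Since $\nu_k\ge0$ and the Hessians are positive semidefinite, $\nabla^2f_{t_i}(0)u=0$ whenever $\lambda_i>0$. So (20) fails. □

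For example, the system $x_1^2+x_2\le0$, $-x_2\le0$ satisfies (20) at the origin. It has no Slater point and no linear error bound, and no combination of its constraints is strongly convex. For linear systems, (20) says that every set of active normals whose convex hull contains $0$ spans $\mathbb R^n$. This is a rank condition of the kind found in [17].

Next consider a linear matrix inequality with real symmetric coefficients,

$$A(x):=A_0+\sum_{i=1}^nx_iA_i\preceq0. \tag{21}$$

This is system (1) with $f_t(x)=\langle t,A(x)t\rangle$, where $t$ ranges over the unit sphere. Now only the matrices are perturbed. Call $Y\succeq0$, $Y\ne0$, a *certificate* if $\operatorname{tr}(A_iY)=0$ for $i=0,\dots,n$. Consider the condition

$$A_1Y,\dots,A_nY\ \text{ are linearly independent for every certificate }Y. \tag{22}$$

It is a nondegeneracy condition of the type introduced in [1], imposed on all certificates.

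**Theorem 11** *Let $\bar x$ solve (21). If (22) holds, the solution set has the Aubin property at $(0,\bar x)$ along every $C^{1,1}$ family of coefficient matrices that equals $(A_0,\dots,A_n)$ at $s=0$ and is consistent for all $s$ near $0$.*

*Conversely, if (22) fails, there is a consistent two-parameter polynomial family through (21) whose solution mapping fails to be lower semicontinuous at points of its graph arbitrarily close to $(0,\bar x)$.*

**Proof.** Let $\bar x=0$, and assume (22). If there is a Slater point, use (18). Otherwise $0\in\partial f(0)$, which provides a certificate $Y$. Every solution satisfies $\operatorname{tr}(A(x)Y)=0$ and therefore $A(x)Y=0$. Thus $S=\{0\}$ by (22), and the second assertion of Lemma 5 applies.

We claim that a square-root error bound holds near $0$, uniformly over consistent matrix inequalities near (21). If not, there are $A^k\to A$ and $x_k\to0$, with projections $y_k\to0$, such that

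$$0<\varepsilon_k:=\lambda_{\max}(A^k(x_k))=o(\rho_k^2),\qquad\rho_k:=\|x_k-y_k\|.$$

By (11), there are $Y_k\succeq0$ of trace $1$ with

$$A^k(y_k)Y_k=0,\qquad\big(\operatorname{tr}(A_i^kY_k)\big)_{i=1}^n=\nu_ku_k.$$

The matrices $Z_k:=\varepsilon_kI-A^k(x_k)$ are positive semidefinite and bounded, and

$$0\le\operatorname{tr}(Z_kY_k)=\varepsilon_k-\nu_k\rho_k.$$

Hence $\nu_k\to0$ and, in the Frobenius norm, $\|Z_kY_k\|_F^2\le\|Z_k\|\operatorname{tr}(Z_kY_k)=o(\rho_k^2)$. On the other hand,

$$Z_kY_k=\varepsilon_kY_k-\rho_k\sum_i(u_k)_iA_i^kY_k.$$

Dividing by $\rho_k$ and passing to a subsequence, we obtain a certificate $Y$ and a unit vector $u$ with $\sum_iu_iA_iY=0$. This contradicts (22) and proves the claim. The first assertion now follows from Theorem 4, with $C$ a small closed ball about $0$.

For the converse, take a certificate $Y$ and a unit vector $u$ such that $H:=\sum_iu_iA_i$ satisfies $HY=0$. Let $\Pi$ be the orthogonal projector onto $\ker Y$, so that $H=\Pi H\Pi$. Consider the family

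$$A(x)-s_1^2\Pi+s_2\langle u,x\rangle I\preceq0.$$

The origin is always a solution. For $s_1\ne0$ and $s_2=0$, the point $\rho u$ is a solution whenever $\rho>0$ and $\rho\|H\|\le s_1^2$. For $s_2>0$, pairing with $Y$ shows that all solutions satisfy $\langle u,x\rangle\le0$. They therefore stay at distance at least $\rho$ from $\rho u$ as $s_2\downarrow0$. □

In the absence of a Slater point, the conditions of Theorems 8 and 11 force the nominal solution to be unique. Theorem 4 has no such restriction, as the following application shows.

A *density matrix* is a Hermitian positive semidefinite matrix of trace $1$. For density matrices $\alpha$ on $\mathbb C^k$ and $\beta$ on $\mathbb C^l$, let $\Gamma(\alpha,\beta)$ be the set of density matrices $X$ on $\mathbb C^k\otimes\mathbb C^l$ with partial traces $\operatorname{tr}_2X=\alpha$ and $\operatorname{tr}_1X=\beta$. This is the feasible set of quantum optimal transport.

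The mapping $\Gamma$ is not Lipschitz. For $\alpha=\beta=\operatorname{diag}(1-\varepsilon,\varepsilon)$ it contains the projector onto $\sqrt{1-\varepsilon}\,e_1\otimes e_1+\sqrt\varepsilon\,e_2\otimes e_2$. This projector is at distance of order $\sqrt\varepsilon$ from the unique feasible matrix for $\varepsilon=0$.

**Theorem 12** *Let $\alpha(s)$ and $\beta(s)$ be density matrices of class $C^{1,1}$ on an open subset of a normed space, with no restriction on their ranks. Then $s\mapsto\Gamma(\alpha(s),\beta(s))$ is locally Lipschitz with respect to $d_H$.*

**Proof.** Let $C$ be the set of density matrices on $\mathbb C^k\otimes\mathbb C^l$. Since the traces agree, $\Gamma(\alpha,\beta)$ is defined in $C$ by the semi-infinite linear system

$$\operatorname{tr}_2X\preceq\alpha,\qquad\operatorname{tr}_1X\preceq\beta.$$

Its residual is

$$\varepsilon:=\max\{\lambda_{\max}(\operatorname{tr}_2X-\alpha),\ \lambda_{\max}(\operatorname{tr}_1X-\beta)\}.$$

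This function is semialgebraic and Lipschitz, and (3) holds locally. By Theorem 4 it suffices to verify (4) with $q=2$. We use a filtering argument as in Datta & Renner [5].

Assume $\varepsilon>0$, and put

$$U:=\alpha^{1/2}(\alpha+\varepsilon I)^{-1/2},\quad V:=\beta^{1/2}(\beta+\varepsilon I)^{-1/2},\quad X':=(U\otimes V)X(U\otimes V).$$

Both $U$ and $V$ are contractions. Hence

$$\operatorname{tr}_2X'\preceq U(\operatorname{tr}_2X)U\preceq U(\alpha+\varepsilon I)U=\alpha,$$

and similarly $\operatorname{tr}_1X'\preceq\beta$. Moreover,

$$\|((I-U)\otimes I)X^{1/2}\|_F^2\le\operatorname{tr}\big((I-U)^2(\alpha+\varepsilon I)\big)\le k\varepsilon,$$

with the corresponding bound $l\varepsilon$ for $V$. In the trace norm it follows that

$$\delta:=1-\operatorname{tr}X'\le\|X-X'\|_1\le2\|(I-U\otimes V)X^{1/2}\|_F\le2(\sqrt k+\sqrt l)\sqrt\varepsilon.$$

If $\delta=0$, then $X'\in\Gamma(\alpha,\beta)$. Otherwise

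$$X'+\delta^{-1}(\alpha-\operatorname{tr}_2X')\otimes(\beta-\operatorname{tr}_1X')\in\Gamma(\alpha,\beta),$$

and the added term has trace norm $\delta$. In both cases $d(X,\Gamma(\alpha,\beta))\le4(\sqrt k+\sqrt l)\sqrt\varepsilon$, as required. □
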